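\documentclass[conference]{IEEEtran}

\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{A Short Proof of Robust Approximate Simulation Bounds, with a Corrected Constant for Linear Systems under Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A robust simulation function certifies that a disturbed system can track a simpler model of itself. Kurtz, Wensing, and Lin constructed such functions for linear systems and stated output error bounds for bounded disturbances and for impulses. We treat both cases with one observation: the exponentially weighted excess of the simulation function over its nominal bound can increase only at an impulse. This proves their bounded-disturbance error bound in a few lines, for an arbitrary robust simulation function. Their bound for repeated impulses is false as stated, and we give a scalar counterexample. For their linear construction with decay rate $\lambda$, and impulses of bounded size at least $T$ apart, the same argument shows that the bound holds once the factor $\max\{1,1/(\lambda T)\}$ is replaced by $1/(1-e^{-\lambda T})$. No smaller factor depending only on $\lambda$ and $T$ is valid.
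\end{abstract}

\section{Introduction}

\subsection{Motivation}

In hierarchical control, a plan is made for a simple abstract system, and an interface converts it into an input for the concrete system. The plan is safe if its clearance exceeds the distance between the two outputs. Approximate simulation \cite{girard2009} bounds this distance by means of a Lyapunov-like function $\V$.

\citet{kurtz2020} extended the method to concrete systems with disturbances. For linear systems with bounded disturbances, they construct a robust simulation function and show that any such function gives an error bound $\epsilon$ \cite[Theorems 3 and 4]{kurtz2020}. For impulses at least $T$ apart, they state the bound
\begin{equation}\label{eq:claimed}
    \|\by_1(t)-\by_2(t)\| \leq \epsilon + \max\Big\{1,\frac{1}{\lambda T}\Big\}\beta
\end{equation}
\cite[Theorem 6]{kurtz2020}. Here $\lambda$ is the decay rate of their function $\V$, and $\beta$ bounds its increase at one impulse. The first bound is proved by contradiction from a crossing time. The second is approached through a single-impulse estimate, an estimate for long dwell times, and a recurrence for short dwell times.

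We replace all four arguments by one. The quantity
\begin{equation*}
    e^{\lambda t}\max\{\V(t)-\epsilon,\,0\}
\end{equation*}
starts at zero and does not increase between impulses, so it is at most the sum of its jumps. Without impulses it stays at zero, which is the bounded-disturbance theorem at full strength. With impulses, the jumps are bounded by a geometric series.

We do not obtain (\ref{eq:claimed}), because it is false: for every $\lambda,T>0$ it fails for a pair of scalar integrators. Under the same assumptions we prove the bound $\epsilon+\beta/(1-e^{-\lambda T})$ and show that its constant is optimal.

\subsection{Related Work}

The closest earlier proofs are those of \cite{girard2009,kurtz2020}. The linear simulation function, its interface, and the computation of its derivative are due to \citet{girard2009}, with the disturbance term added in \cite{kurtz2020}. We include that short computation for completeness and claim no novelty for it. What we simplify is the passage from the derivative condition to the error bounds.

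Later work makes this passage in other ways. For piecewise affine systems, \citet{song2022} appeal to forward invariance of sublevel sets. For a related linear construction, \citet{huang2026} use the comparison lemma, and handle jumps in a separate corollary under a restriction on their size. For linear error dynamics one can also use variation of constants with a matrix measure estimate \cite{desoer1972}; this classical route would also yield the constant in Theorem~\ref{thm:impulse} below. These last two arguments are short, but they use a linear differential inequality or a linear equation. An arbitrary robust simulation function supplies neither, so they do not cover all of \cite[Theorem 4]{kurtz2020}. Our argument covers that theorem and the impulse bound together. It uses no invariance theorem, comparison lemma, or solution formula, and it never differentiates $\V$ at a zero, where the linear construction is not smooth.

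The ingredients are standard. Showing that a positive part vanishes is Stampacchia's truncation method for maximum principles \cite{brezis2011}, and truncated bisimulation functions appear in \cite{girard2007}. Exponential weights and sums over jump times are familiar from impulsive differential inequalities \cite{lakshmikantham1989} and from input-to-state stability of impulsive systems \cite{hespanha2008,dashkovskiy2013}. Our contribution is to combine them into a single proof of the bounds above, and to correct (\ref{eq:claimed}).

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:main} proves the bounds. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Robust Approximate Simulation}

The concrete system $\Sigma_1$ and the abstract system $\Sigma_2$ are
\begin{equation}\label{eq:systems}
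\begin{aligned}
    \Sigma_1 &: & \dot{\bx}_1 &= f_1(\bx_1,\bu_1,\bd), & \by_1 &= g_1(\bx_1),\\
    \Sigma_2 &: & \dot{\bx}_2 &= f_2(\bx_2,\bu_2), & \by_2 &= g_2(\bx_2).
\end{aligned}
\end{equation}
They are coupled by a continuous interface $\bu_1=u_\V(\bu_2,\bx_1,\bx_2)$. Vector norms are Euclidean and matrix norms are induced. A \emph{gain} is a continuous nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. Given gains $\gamma_1,\gamma_2$ and a function $\V(\bx_1,\bx_2)$, we write
\begin{align*}
    \Gamma &= \gamma_1(\|\bd\|)+\gamma_2(\|\bu_2\|),\\
    \dot\V &= \frac{\partial\V}{\partial\bx_1}f_1(\bx_1,u_\V,\bd)+\frac{\partial\V}{\partial\bx_2}f_2(\bx_2,\bu_2).
\end{align*}

\begin{definition}[after \citet{kurtz2020}]\label{def:rsf}
    Let $\V\geq0$ be locally Lipschitz, and continuously differentiable where it is positive. It is a robust simulation function, with interface $u_\V$ and gains $\gamma_1,\gamma_2$, if for all $\bx_1,\bx_2,\bu_2,\bd$,
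    \begin{gather}
        \V \geq \|g_1(\bx_1)-g_2(\bx_2)\|, \label{eq:output}\\
        \V>\Gamma \implies \dot\V<0. \label{eq:decrease}
    \end{gather}
\end{definition}

This includes the smooth functions and class-$\kappa$ gains of \cite{kurtz2020}. The slight relaxation is already needed for the linear construction there, which is not differentiable at its zeros and whose gains may vanish.

We say that $\V$ has \emph{rate} $\lambda\geq0$ if
\begin{equation}\label{eq:rate}
    \V>\Gamma \implies \dot\V\leq-\lambda(\V-\Gamma).
\end{equation}
Every robust simulation function has rate $0$. Conversely, (\ref{eq:rate}) with $\lambda>0$ implies (\ref{eq:decrease}).

\subsection{Trajectories and Impulses}

The signals $\bu_2$ and $\bd$ are measurable and essentially bounded. Impulses, if any, occur at times $0\leq t_1<t_2<\cdots$, finitely many in each bounded interval, and act by
\begin{equation*}
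    \bx_1(t_i)=\bx_1(t_i^-)+\bb_i.
\end{equation*}
Apart from these jumps, trajectories are locally absolutely continuous and satisfy (\ref{eq:systems}) with $\bu_1=u_\V$ almost everywhere. We write $\V(t)$ for the value of $\V$ along a trajectory, and $\V_0$ for its value at the initial state, before any impulse. The nominal error bound is
\begin{equation}\label{eq:epsilon}
    \epsilon=\max\big\{\V_0,\ \gamma_1(\|\bd\|_\infty)+\gamma_2(\|\bu_2\|_\infty)\big\}.
\end{equation}

The bounded-disturbance model of \cite{kurtz2020} is the case without impulses. Its impulse model, with forcing $B_d(t)\sum_i\delta(t-t_i)$, is the case $\bd=0$, $\bb_i=B_d(t_i)$.

\section{Main Results}\label{sec:main}

\subsection{A General Error Bound}

All of our error bounds are instances of the following estimate.

\begin{theorem}\label{thm:general}
    Let $\V$ be a robust simulation function for (\ref{eq:systems}) with rate $\lambda\geq0$. Consider a trajectory along which each impulse raises $\V$ by at most $\beta\geq0$. Then, at every time $t\geq 0$ at which the trajectory is defined,
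    \begin{equation}\label{eq:general}
        \|\by_1(t)-\by_2(t)\|\leq\epsilon+\beta\sum_{t_i\leq t}e^{-\lambda(t-t_i)}.
    \end{equation}
\end{theorem}

\begin{proof}
    Let $H(t)=e^{\lambda t}\max\{\V(t)-\epsilon,0\}$. This function starts at zero and is locally absolutely continuous between impulses. At almost every time with $H>0$ we have $\V>\epsilon\geq\Gamma$, so (\ref{eq:rate}) gives
    \begin{equation*}
        \dot H=e^{\lambda t}\big(\dot\V+\lambda(\V-\epsilon)\big)\leq\lambda e^{\lambda t}(\Gamma-\epsilon)\leq0.
    \end{equation*}
    A zero of $H$ is a minimum, so there $\dot H=0$ if the derivative exists. Hence $H$ increases only at the times $t_i$, and there by at most $\beta e^{\lambda t_i}$. Therefore
    \begin{equation*}
        e^{\lambda t}\big(\V(t)-\epsilon\big)\leq H(t)\leq\beta\sum_{t_i\leq t}e^{\lambda t_i}.
    \end{equation*}
    Divide by $e^{\lambda t}$ and apply (\ref{eq:output}).
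\end{proof}

With no impulses and $\lambda=0$, Theorem~\ref{thm:general} says that \emph{every} robust simulation function gives
\begin{equation}\label{eq:bounded}
    \|\by_1(t)-\by_2(t)\|\leq\epsilon.
\end{equation}
This is \cite[Theorem 4]{kurtz2020}, without the assumption of linearity.

\subsection{Linear Systems under Bounded Disturbances}

We now specialize to
\begin{equation}\label{eq:linear}
\begin{aligned}
    \dot{\bx}_1 &= A_1\bx_1+B_1\bu_1+B_d\bd, & \by_1&=C_1\bx_1,\\
    \dot{\bx}_2 &= A_2\bx_2+B_2\bu_2, & \by_2&=C_2\bx_2.
\end{aligned}
\end{equation}
The next statement is \cite[Theorem 3]{kurtz2020}, with the rate recorded.

\begin{theorem}[\citet{kurtz2020}]\label{thm:linear}
    Suppose that matrices $K,P,Q$, a symmetric matrix $M>0$, and a scalar $\lambda>0$ satisfy
    \begin{gather}
        PA_2=A_1P+B_1Q,\qquad C_2=C_1P, \label{eq:PQ}\\
        M\geq C_1^\top C_1, \label{eq:MC}\\
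        (A_1+B_1K)^\top M+M(A_1+B_1K)\leq-2\lambda M. \label{eq:lyap}
    \end{gather}
    Let $R$ be any matrix of compatible size and put $\bz=\bx_1-P\bx_2$. Then
    \begin{equation}\label{eq:construction}
        \V=\|\sqrt M\bz\|,\qquad u_\V=R\bu_2+Q\bx_2+K\bz
    \end{equation}
    are a robust simulation function and an interface for (\ref{eq:linear}), with rate $\lambda$ and gains
    \begin{align*}
        \gamma_1(\nu)&=\|\sqrt MB_d\|\,\nu/\lambda,\\
        \gamma_2(\nu)&=\|\sqrt M(B_1R-PB_2)\|\,\nu/\lambda.
    \end{align*}
\end{theorem}

\begin{proof}
    The function $\V$ is Lipschitz, and smooth where it is positive. Put $\bw=B_d\bd+(B_1R-PB_2)\bu_2$, so that $\|\sqrt M\bw\|\leq\lambda\Gamma$. By (\ref{eq:PQ}),
    \begin{equation*}
        \by_1-\by_2=C_1\bz,\qquad \dot\bz=(A_1+B_1K)\bz+\bw.
    \end{equation*}
    The first identity and (\ref{eq:MC}) give (\ref{eq:output}). Where $\V>0$, the second identity, (\ref{eq:lyap}), and the Cauchy--Schwarz inequality give
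    \begin{equation*}
        \dot\V=\frac{\bz^\top M\dot\bz}{\V}\leq-\lambda\V+\|\sqrt M\bw\|\leq-\lambda(\V-\Gamma).
    \end{equation*}
    This proves (\ref{eq:rate}), and hence (\ref{eq:decrease}).
\end{proof}

\begin{remark}
    In the impulse model of \cite{kurtz2020}, condition (\ref{eq:decrease}) is imposed only between impulses. The disturbance is zero there, so the choice of $\gamma_1$ is immaterial. Thus Theorem~\ref{thm:linear} with $\bd=0$ also gives \cite[Theorem 5]{kurtz2020}.
\end{remark}

\subsection{Linear Systems under Impulse Disturbances}

The impulse bounds in \cite{kurtz2020} involve $M$ and $\lambda$ and, as their proofs show, refer to the pair (\ref{eq:construction}). We use the same pair. A bounded disturbance may act along with the impulses.

\begin{theorem}\label{thm:impulse}
    In the setting of Theorem~\ref{thm:linear}, suppose that $\|\bb_i\|\leq b_{max}$ and $t_{i+1}-t_i\geq T>0$ for all $i$. Let $\beta=b_{max}\sqrt{\lambda_{max}}$, where $\lambda_{max}$ is the largest eigenvalue of $M$. Then for all $t\geq0$,
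    \begin{equation}\label{eq:impulse}
        \|\by_1(t)-\by_2(t)\|\leq\epsilon+\frac{\beta}{1-e^{-\lambda T}}.
    \end{equation}
    As long as at most one impulse has occurred, the error is at most $\epsilon+\beta$.
\end{theorem}

\begin{proof}
    By the triangle inequality, an impulse raises $\V$ by at most $\|\sqrt M\bb_i\|\leq\beta$, so (\ref{eq:general}) applies. Listed from the latest impulse backwards, the terms of its sum are at most $1,e^{-\lambda T},e^{-2\lambda T},\dots$.
\end{proof}

The last assertion of Theorem~\ref{thm:impulse} recovers the single-impulse bound \cite[Proposition 1]{kurtz2020}.

\begin{remark}
    Two weaker forms of (\ref{eq:claimed}) hold under the assumptions of Theorem~\ref{thm:impulse}. Put $a=\lambda T$. First,
    \begin{equation*}
        \frac{1}{1-e^{-a}}=1+\frac{1}{e^a-1}\leq1+\frac1a,
    \end{equation*}
    so (\ref{eq:claimed}) becomes true if its maximum is replaced by a sum. Second, if the latest impulse occurred at least $T/2$ before $t$, the sum in (\ref{eq:general}) is at most
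    \begin{equation*}
        \frac{e^{-a/2}}{1-e^{-a}}=\frac{1}{2\sinh(a/2)}\leq\frac1a,
    \end{equation*}
    so (\ref{eq:claimed}) holds unchanged at such times.
\end{remark}

\section{Example}\label{sec:example}

\subsection{Two Scalar Integrators}

One example shows both that (\ref{eq:impulse}) is optimal and that (\ref{eq:claimed}) fails. It meets the additional requirements of \cite{kurtz2020} that $\bu_2$ be smooth and that the impulses be strictly smaller than $b_{max}$.

\begin{proposition}\label{prop:sharp}
    Let $\lambda,T,b_{max}>0$ and $c\geq0$. There are scalar systems as in Theorem~\ref{thm:linear}, with $\bd=0$, constant $\bu_2$, and $\epsilon=c$, with the following property. For impulses of a common size $b$ at times $T,2T,\dots$, the supremum of the output error over $t\geq0$ and $0<b<b_{max}$ equals the right side of (\ref{eq:impulse}). In particular, (\ref{eq:claimed}) fails for some such $t$ and $b$.
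\end{proposition}

\begin{proof}
    Take $A_1=A_2=0$, $B_1=B_2=C_1=C_2=1$, and
    \begin{equation*}
        P=M=1,\qquad Q=R=0,\qquad K=-\lambda.
    \end{equation*}
    Then (\ref{eq:PQ})--(\ref{eq:lyap}) hold, $\gamma_2(\nu)=\nu/\lambda$, and $\beta=b_{max}$. Choose $x_1(0)=c$, $x_2(0)=0$, and $u_2\equiv-\lambda c$, so that $\epsilon=c$. Between impulses, the output error $z=x_1-x_2$ obeys $\dot z=-\lambda(z-c)$. Hence
    \begin{equation}\label{eq:exact}
        z(nT)=c+b\sum_{k=0}^{n-1}e^{-k\lambda T}.
    \end{equation}
    As $n\to\infty$ and $b\to b_{max}$, this tends to the upper bound in (\ref{eq:impulse}). That bound strictly exceeds the one in (\ref{eq:claimed}), since $1-e^{-a}<\min\{1,a\}$ for all $a>0$.
\end{proof}

For instance, let $\lambda=T=b_{max}=1$, $c=0$, and $b=0.9$. Both Proposition 2 and Theorem 6 of \cite{kurtz2020} assert that the error never exceeds $1$. But (\ref{eq:exact}) gives
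\begin{equation*}
    z(2)=0.9\,(1+e^{-1})>1.23.
\end{equation*}
The error stays above $1$ on an interval after $t=2$, so the failure does not depend on the value assigned to the state at an impulse time.

The faulty step is in the proof of \cite[Proposition 2]{kurtz2020}. An upper bound for $\V$ is substituted into the term $-\lambda\V$, where a lower bound is needed. This turns exponential decay into decay at constant speed, and makes the effect of an impulse appear to vanish after time $1/\lambda$.

\subsection{The Robot Planning Example}

The planning example in \cite[Section IV]{kurtz2020} has $\lambda=1.1$ and $T=2.5$. The reported margins are $0.2258$ without disturbances and $0.678$ with impulses, so $\beta\approx0.452$. Since $1/(1-e^{-2.75})\approx1.068$, Theorem~\ref{thm:impulse} gives a margin of about $0.709$ from these rounded data. This changes the certified margin; it does not imply that the trajectory simulated there is unsafe.

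\section{Conclusion}\label{sec:conclusion}

The weighted excess of a robust simulation function over its nominal bound cannot grow between impulses. This fact gives the bounded-disturbance and single-impulse error bounds of \cite{kurtz2020}. For the linear construction under repeated impulses of bounded size and dwell time $T$, it gives the optimal factor $1/(1-e^{-\lambda T})$, which must replace the smaller factor stated there.

\begin{thebibliography}{10}
\footnotesize

\bibitem[Girard and Pappas(2009)]{girard2009}
A.~Girard and G.~J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol.~45, no.~2, pp. 566--571, 2009.

\bibitem[Kurtz et~al.(2020)]{kurtz2020}
V.~Kurtz, P.~M. Wensing, and H.~Lin, ``Robust approximate simulation for hierarchical control of linear systems under disturbances,'' arXiv:2003.04136, 2020. Statement numbers refer to the arXiv text.

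\bibitem[Song et~al.(2022)]{song2022}
Z.~Song, V.~Kurtz, S.~Welikala, P.~J. Antsaklis, and H.~Lin, ``Robust approximate simulation for hierarchical control of piecewise affine systems under bounded disturbances,'' in \emph{American Control Conference}, 2022, arXiv:2203.02084.

\bibitem[Huang et~al.(2026)]{huang2026}
Z.~Huang, S.~Li, M.~Arcak, M.~Zamani, and B.~Zhong, ``Hierarchical control for continuous-time systems via general approximate alternating simulation relations,'' arXiv:2604.28108, 2026.

\bibitem[Desoer and Haneda(1972)]{desoer1972}
C.~A. Desoer and H.~Haneda, ``The measure of a matrix as a tool to analyze computer algorithms for circuit analysis,'' \emph{IEEE Transactions on Circuit Theory}, vol.~19, no.~5, pp. 480--486, 1972.

\bibitem[Brezis(2011)]{brezis2011}
H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem[Girard and Pappas(2007)]{girard2007}
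A.~Girard and G.~J. Pappas, ``Approximate bisimulation relations for constrained linear systems,'' \emph{Automatica}, vol.~43, no.~8, pp. 1307--1317, 2007.

\bibitem[Lakshmikantham et~al.(1989)]{lakshmikantham1989}
V.~Lakshmikantham, D.~D. Bainov, and P.~S. Simeonov, \emph{Theory of Impulsive Differential Equations}. World Scientific, 1989.

\bibitem[Hespanha et~al.(2008)]{hespanha2008}
J.~P. Hespanha, D.~Liberzon, and A.~R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, no.~11, pp. 2735--2744, 2008.

\bibitem[Dashkovskiy and Mironchenko(2013)]{dashkovskiy2013}
S.~Dashkovskiy and A.~Mironchenko, ``Input-to-state stability of nonlinear impulsive systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~51, no.~3, pp. 1962--1987, 2013.

\end{thebibliography}

\end{document}
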